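# Delayed Bandit Convex Optimization by Expanding a Square

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bounds of Ryabchenko, Attias, and Roy (2026a) for bandit convex optimization with delayed feedback. In dimension $k$, without advance knowledge of the horizon $T$ or the delays, a player can achieve expected regret $O(\sqrt{d_{\rm tot}}+T^{3/4}\sqrt k)$ for convex losses and $O(\min\{\sigma_{\max}\ln T,\sqrt{d_{\rm tot}}\}+(T^2\ln T)^{1/3}k^{2/3})$ for strongly convex losses. Here $d_{\rm tot}$ is the total delay and $\sigma_{\max}$ is the largest number of observations pending at once.

Earlier proofs bound how far the iterates of a constrained algorithm drift while feedback is pending. We instead replace the constraint by a distance penalty and expand one squared norm. Delay then appears only through $d_{\rm tot}$ inner products of conditionally independent vectors with bounded means. The same calculation covers first-order and two-point feedback.

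## 1 Introduction

In online convex optimization (OCO), a player chooses points of a convex domain, pays convex losses, and competes with the best fixed point. In bandit convex optimization (BCO), the player sees only the value of each loss at the chosen point. The usual remedy is to build a gradient estimate from that value (Flaxman et al., 2005). The mean of this estimate is bounded by the Lipschitz constant $G$, but its norm is much larger.

This gap matters when the feedback of round $t$ is *delayed* until round $t+d_t$. Charging each missing estimate its norm multiplies the total delay by the variance of the estimator. Ryabchenko et al. (2026a) showed that this loss is avoidable: delay need cost no more under bandit feedback than under first-order feedback.

In the absence of constraints, there is a direct explanation. Let $w_t=-\eta\sum_s\hat g_s$, summing over the estimates received before round $t$. Expanding a square gives

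$$
\sum_t\langle \hat g_t,w_t\rangle=-\frac\eta2\Big\|\sum_t\hat g_t\Big\|^2+\frac\eta2\sum_t\|\hat g_t\|^2+\eta\sum_t\ \sum_{s\text{ pending at }t}\langle \hat g_s,\hat g_t\rangle .
$$

The last sum has exactly $d_{\rm tot}$ terms. In each of them, neither estimate has influenced the other, so the expected inner product is at most $G^2$, whatever the variance. We turn this observation into a complete proof, organized as follows.

1. **Gradient estimators (Section 3).** One inequality accounts for smoothing, for shrinking the domain, and for strong convexity.

2. **An analysis without drift (Section 4).** We let the iterate leave the domain, query near its projection, and push it back with a vector of length $G$. The update remains a plain sum of vectors with bounded means, so the expansion above still applies.

3. **Bandit feedback (Section 5).** Two choices of parameters give the main bounds of Ryabchenko et al. (2026a, Corollaries 5.7 and 5.8), with explicit constants (Theorem 5.2). Our algorithm differs from theirs, but has the same inputs and works under the same assumptions.

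4. **Other consequences (Section 5, Appendices B and C).** The first-order and two-point rates follow by changing the estimator. Their blackbox reduction, which our proof does not need, follows from Section 3 in a few lines.

**Related work.** Delayed BCO was studied by Héliou et al. (2020), Bistritz et al. (2022), and Wan et al. (2024), with weaker dependence on the delays. We know of two proofs of the bounds considered here. The original one reorders the rounds by arrival time, following Joulani et al. (2016), and controls the drift of Follow-The-Regularized-Leader (FTRL). The more direct proof of Ryabchenko et al. (2026b, Theorem 3.2) analyzes a delayed FTRL algorithm without reordering. It retains the drift bound and the second-moment bound on sums of estimates, and it is our main point of comparison (Table 1). Building on that theorem, Xiang et al. (2026) removed the factor $(\ln T)^{1/3}$ from the strongly convex rate. Our calculation also recovers this refinement.

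The tools we combine are known. The update is a form of dual averaging (Nesterov, 2009), studied under delays by Hsieh et al. (2022). Inner products between delayed gradients appear in Langford et al. (2009) and McMahan and Streeter (2014). Including pending gradients in the potential is the virtual-iterate device of asynchronous optimization (e.g., Mishchenko et al., 2022). Tuning by the cumulative backlog follows Zimmert and Seldin (2020). For strongly convex losses, we follow Qiu et al. (2025) in regularizing around all past iterates and in bounding $\sum_t\sigma_t/t$.

The distance penalty comes from the constraint reduction of Cutkosky and Orabona (2018). They weight it by the norm of the observed gradient. We weight it by a bound on the *mean* of the estimate, which is what allows pairwise independence to replace the drift analysis.

*Table 1: Steps of the earlier proofs and their replacements.*

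| Task | Ryabchenko et al. (2026a, 2026b) | This paper |
|---|---|---|
| Order of feedback | Arrival order and dual delays (2026a only) | Original order |
| Linear regret | Regret bound for constrained FTRL | Expansion of a square |
| Constraint | Drift bound between constrained minimizers | Defining inequality of the projection |
| Pending noise | Second moment of a martingale, then Jensen and AM–GM | Independence of two vectors |

## 2 Problem Setting

Let $\mathcal K\subset\mathbb R^k$ be nonempty, closed, and convex. All norms are Euclidean.

> **Online Convex Optimization with Delays**
>
> Before play, an adversary fixes the horizon $T$, differentiable losses $f_t:\mathcal K\to\mathbb R$, and delays $d_t\in\{0,\dots,T-t\}$. The player is told none of these. In round $t=1,\dots,T$:
>
> 1. The player chooses $x_t\in\mathcal K$ and pays $f_t(x_t)$.
> 2. For each $s$ with $s+d_s=t$, the player receives $(s,f_s(x_s))$ under bandit feedback, or $(s,\nabla f_s(x_s))$ under first-order feedback.

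We fix a comparator $u\in\mathcal K$ and bound $\bar R_T(u)=\mathbb E\sum_{t=1}^T(f_t(x_t)-f_t(u))$. Because the losses are fixed in advance, $u$ may be the best point in hindsight.

**Regularity assumptions.** The first two assumptions are always in force. The third is used for bandit feedback.

**Assumption 2.1.** The diameter of $\mathcal K$ is at most $D$, and $\|\nabla f_t\|\le G$ on $\mathcal K$.

**Assumption 2.2.** For some $\lambda\ge0$, all $t$, and all $x,y\in\mathcal K$,
$$f_t(y)\ge f_t(x)+\langle\nabla f_t(x),y-x\rangle+\tfrac\lambda2\|y-x\|^2.$$

**Assumption 2.3.** We have $|f_t|\le M$ on $\mathcal K$ and $r\mathbb B\subseteq\mathcal K$, where $\mathbb B$ is the unit ball and $M,r>0$. We write $\nu=M/(Gr)$.

The convex case is $\lambda=0$. If $\lambda>0$, adding Assumption 2.2 to its copy with $x$ and $y$ exchanged gives $\lambda\|x-y\|^2\le2G\|x-y\|$. We may therefore assume throughout that $\lambda D\le 2G$.

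**Notation.** Let $\Pi$ be the projection onto $\mathcal K$. For a sequence $(a_t)$, write $a_{\rm tot}=\sum_{t\le T}a_t$ and $a_{\max}=\max_{t\le T}a_t$. At the start of round $t$, the *observed* and *pending* rounds are

$$O_t=\{s<t:s+d_s<t\},\qquad P_t=\{s<t:s+d_s\ge t\}.$$

The player knows the *backlog* $\sigma_t=|P_t|$. Round $s$ belongs to exactly $d_s$ of the sets $P_t$, so $\sigma_{\rm tot}=d_{\rm tot}$.

## 3 Gradient Estimators

Define

$$\ell(g,y)=\langle g,y-u\rangle-\tfrac\lambda2\|y-u\|^2 .$$

Assumption 2.2 gives $f_t(y)-f_t(u)\le\ell(\nabla f_t(y),y)$. The function $\ell$ is affine in $g$. When $\|g\|\le G$, it is $(G+\lambda D)$-Lipschitz in $y\in\mathcal K$.

**Definition 3.1 (Estimator).** Let $\xi_1,\xi_2,\dots$ be independent random seeds. In round $t$, an *estimator* maps a center $y\in\mathcal K$ and the seed $\xi_t$ to a prediction $x_t\in\mathcal K$. Once the feedback of that round arrives, it produces a vector $\hat g_t$ from $y$, $\xi_t$, and this feedback. It has *parameters* $v_t,\epsilon_t\ge0$ if, for every fixed center $y$, the mean $g_t=\mathbb E\hat g_t$ satisfies

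$$\|g_t\|\le G,\qquad \mathbb E\|\hat g_t\|^2\le G^2v_t, \tag{1}$$

$$f_t(x_t)-f_t(u)\le\ell(g_t,y)+(2G+\lambda D)D\epsilon_t. \tag{2}$$

Under first-order feedback, $x_t=y$ and $\hat g_t=\nabla f_t(y)$ give parameters $v_t=1$ and $\epsilon_t=0$.

Under bandit feedback, we use the estimator of Flaxman et al. (2005). Given $\epsilon_t\in(0,1]$, draw $\xi_t$ uniformly from the unit sphere and set

$$x_t=(1-\epsilon_t)y+\epsilon_tr\xi_t,\qquad \hat g_t=\frac{k}{\epsilon_tr}f_t(x_t)\,\xi_t. \tag{3}$$

We also allow $\epsilon_t>1$, in which case we set $x_t=y$ and $\hat g_t=0$.

**Lemma 3.2.** *For any $\epsilon_t>0$, this single-point estimator has parameters $v_t=(\nu k/\epsilon_t)^2$ and $\epsilon_t$.*

*Proof.* If $\epsilon_t>1$, then (1) is trivial and (2) follows from $f_t(y)-f_t(u)\le GD$. Suppose $\epsilon_t\le1$. The set $(1-\epsilon_t)y+\epsilon_t\mathcal K$ lies in $\mathcal K$ and has diameter at most $\epsilon_tD$. It contains $y$ and the ball $B=(1-\epsilon_t)y+\epsilon_tr\mathbb B$, and hence also $x_t$.

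Let $z$ be uniform on $B$. The ratio of the surface area of $B$ to its volume is $k/(\epsilon_tr)$, so the divergence theorem gives $g_t=\mathbb E\nabla f_t(z)$. Together with $\|\hat g_t\|\le kM/(\epsilon_tr)$, this proves (1). Moving from $x_t$ to $z$, and then from $z$ to $y$, gives

$$f_t(x_t)-f_t(u)\le GD\epsilon_t+\ell(\nabla f_t(z),z)\le(2G+\lambda D)D\epsilon_t+\ell(\nabla f_t(z),y).$$

Averaging over $z$ proves (2). ∎

## 4 Dual Averaging with a Distance Penalty

The algorithm uses inverse learning rates $0=A_0<A_1<A_2<\cdots$, with increments $\alpha_t=A_t-A_{t-1}$. We allow $A_t$ to depend on $\sigma_1,\dots,\sigma_t$. It is then deterministic once the adversary has fixed the delays.

> **Algorithm 1**
>
> Choose any $y_0\in\mathcal K$. In round $t=1,2,\dots$:
>
> 1. Compute
> $$w_t=\frac1{A_t}\Big(\sum_{s\le t}\alpha_sy_{s-1}-\sum_{s\in O_t}\hat g_s-G\sum_{s<t}n_s\Big). \tag{4}$$
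> 2. Set $y_t=\Pi(w_t)$ and $n_t=(w_t-y_t)/\|w_t-y_t\|$, with $n_t=0$ if $w_t=y_t$.
> 3. Play the prediction $x_t$ given by the estimator with center $y_t$.

The bracket in (4) can be stored as one running sum. The vector $Gn_t$ is a subgradient of the penalty $G\operatorname{dist}(\cdot,\mathcal K)$ at $w_t$. We write

$$q_t=\hat g_t+Gn_t$$

for the penalized estimate. From now on, $g_t$ denotes the mean in Definition 3.1 at the center $y_t$.

The first lemma holds on every sample path.

**Lemma 4.1 (Expanding the square).**

$$\sum_{t=1}^T\langle q_t,w_t-u\rangle\le\sum_{t=1}^T\frac{\alpha_t}2\|y_{t-1}-u\|^2+\sum_{t=1}^T\frac1{A_t}\Big(\frac12\|q_t\|^2+\sum_{s\in P_t}\langle\hat g_s,q_t\rangle\Big).$$

*Proof.* Let $S_t=\sum_{s\le t}\big(\alpha_s(y_{s-1}-u)-q_s\big)$ and $\Phi_t=\|S_t\|^2/(2A_t)$, with $\Phi_0=0$. By (4),

$$S_t+q_t\;=\;S_{t-1}+\alpha_t(y_{t-1}-u)\;=\;A_t(w_t-u)-\sum_{s\in P_t}\hat g_s. \tag{5}$$

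Expand

$$\Phi_t=\frac{\|S_t+q_t\|^2}{2A_t}-\frac{\langle q_t,S_t+q_t\rangle}{A_t}+\frac{\|q_t\|^2}{2A_t}.$$

In the first term, substitute the middle expression of (5) and use convexity of $\|\cdot\|^2$ with weights $A_{t-1}/A_t$ and $\alpha_t/A_t$. In the second, substitute the last expression of (5). This gives

$$\Phi_t\le\Phi_{t-1}+\frac{\alpha_t}2\|y_{t-1}-u\|^2-\langle q_t,w_t-u\rangle+\frac1{A_t}\Big(\sum_{s\in P_t}\langle\hat g_s,q_t\rangle+\frac12\|q_t\|^2\Big).$$

Sum over $t$ and use $\Phi_T\ge0$. ∎

The second lemma shows that the penalty pays for the projection and that each pending pair has constant cost.

**Lemma 4.2 (Taking expectations).** *For every $t$ and every $s\in P_t$,*

$$\mathbb E\langle g_t,y_t-u\rangle\le\mathbb E\langle q_t,w_t-u\rangle\qquad\text{and}\qquad\mathbb E\langle\hat g_s,q_t\rangle\le2G^2.$$

*The first inequality also holds when $P_t$ is empty.*

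*Proof.* The sets $O_t$ increase with $t$. By induction on (4), the points $w_1,\dots,w_t$ are therefore functions of the seeds indexed by $O_t$. Condition on these seeds. This fixes $w_t$, $n_t$, and the centers $y_1,\dots,y_t$. The estimates $\hat g_s$ for $s\in P_t\cup\{t\}$ use distinct seeds outside $O_t$, so they are conditionally independent with means $g_s$.

The conditional mean of $\langle\hat g_s,q_t\rangle$ is thus $\langle g_s,g_t+Gn_t\rangle\le2G^2$. The conditional mean of $\langle q_t,w_t-u\rangle$ is

$$\langle g_t,y_t-u\rangle+\big(\langle g_t,w_t-y_t\rangle+G\|w_t-y_t\|\big)+G\langle n_t,y_t-u\rangle .$$

The middle term is nonnegative because $\|g_t\|\le G$. The last is nonnegative because $y_t=\Pi(w_t)$ and $u\in\mathcal K$. ∎

**Theorem 4.3 (Regret of Algorithm 1).** *For any estimator with parameters $(v_t,\epsilon_t)$, let $c_t=1+v_t+2\sigma_t$. Then*

$$\bar R_T(u)\le\frac12\sum_{t=1}^T\mathbb E\big[\alpha_t\|y_{t-1}-u\|^2-\lambda\|y_t-u\|^2\big]+G^2\sum_{t=1}^T\frac{c_t}{A_t}+(2G+\lambda D)D\epsilon_{\rm tot}.$$

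*Proof.* Sum (2) over $t$, take expectations, and apply the first inequality of Lemma 4.2, followed by Lemma 4.1. By (1), $\frac12\mathbb E\|q_t\|^2\le\mathbb E\|\hat g_t\|^2+G^2\le G^2(v_t+1)$. By the second inequality of Lemma 4.2, the inner products at round $t$ have total expectation at most $2G^2\sigma_t$. ∎

## 5 Main Results

It remains to choose the parameters. The substitutions are carried out in Appendix A. Write

$$\Delta=\min\{\sigma_{\max}\ln T,\sqrt{d_{\rm tot}}\}.$$

**Corollary 5.1.** *Consider any estimator with parameters $(v_t,\epsilon_t)$.*

*(a) For convex losses, Algorithm 1 with $A_t=\frac GD\sqrt{c_1+\dots+c_t}$ guarantees*

$$\bar R_T(u)\le GD\Big[\tfrac52\sqrt{T+v_{\rm tot}+2d_{\rm tot}}+2\epsilon_{\rm tot}\Big].$$

*(b) For $\lambda>0$, Algorithm 1 with $A_t=\lambda t$ guarantees*

$$\bar R_T(u)\le\frac{G^2}\lambda\Big[4\Delta+3\ln(eT)+\sum_{t=1}^T\Big(\frac{v_t}t+8\epsilon_t\Big)\Big].$$

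Taking $v_t=1$ and $\epsilon_t=0$ recovers the first-order rates of Quanrud and Khashabi (2015) and Qiu et al. (2025). The single-point estimator gives the main theorem.

**Theorem 5.2 (Delayed BCO).** *Under Assumptions 2.1–2.3, run Algorithm 1 with the single-point estimator and the rates of Corollary 5.1. The following bounds hold for every horizon, every delay sequence, and every $u\in\mathcal K$.*

*(a) For convex losses, $\epsilon_t=\sqrt{\nu k}\,t^{-1/4}$ gives*

$$\bar R_T(u)\le GD\Big[4\sqrt{d_{\rm tot}}+8\,T^{3/4}\sqrt{\nu k}\Big].$$

*(b) For $\lambda>0$, $\epsilon_t=(\nu k)^{2/3}t^{-1/3}$ gives*

$$\bar R_T(u)\le\frac{G^2}\lambda\Big[4\min\{\sigma_{\max}\ln T,\sqrt{d_{\rm tot}}\}+17\,T^{2/3}(\ln(eT))^{1/3}(\nu k)^{2/3}\Big].$$

*In (b), the last summand can also be replaced by $14(\nu kT)^{2/3}+3\ln(eT)$.*

Both choices are computable online. They use only the round number, the backlogs seen so far, the dimension, and the constants in the assumptions.

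## 6 Discussion and Future Work

In this proof, the variance of the estimator and the delays enter through different terms of one squared norm. The variance appears on the diagonal, and the delays appear in the off-diagonal terms indexed by pending pairs. The distance penalty preserves this separation on a constrained domain.

The argument uses the Euclidean structure. It also takes $G$ as an input for every feedback model, as the earlier single-point tunings do. Most importantly, Lemma 4.2 uses the obliviousness of the adversary, which is also assumed in the original theorem. An adaptive adversary could make $f_t$ depend on a seed whose feedback is still pending, and we do not treat that case.

## A Main Results: Proofs

**Proof of Corollary 5.1.** (a) Let $C_t=c_1+\dots+c_t$, so that $C_T=T+v_{\rm tot}+2d_{\rm tot}$. With $\lambda=0$, the first term in Theorem 4.3 is at most $D^2A_T/2=\frac12GD\sqrt{C_T}$. The second is at most $2GD\sqrt{C_T}$, because $c_t/\sqrt{C_t}\le2(\sqrt{C_t}-\sqrt{C_{t-1}})$. The third is $2GD\epsilon_{\rm tot}$.

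(b) Now $\alpha_t=\lambda$, so the first term telescopes to at most $\lambda D^2/2\le2G^2/\lambda$. The third is at most $8G^2\epsilon_{\rm tot}/\lambda$. The second equals $\frac{G^2}\lambda\sum_t(1+v_t+2\sigma_t)/t$. Since $2+\sum_t1/t\le3\ln(eT)$, it suffices to show that $\sum_t\sigma_t/t\le2\Delta$.

Because $\sigma_1=0$, this sum is at most $\sigma_{\max}\ln T$. Because $\sigma_t<t$, the rounds $t\le\sqrt{d_{\rm tot}}$ contribute at most $\sqrt{d_{\rm tot}}$. The remaining rounds also contribute at most $\sqrt{d_{\rm tot}}$, since $\sigma_{\rm tot}=d_{\rm tot}$. ∎

**Proof of Theorem 5.2.** We use $\sum_{t\le T}t^{-a}\le T^{1-a}/(1-a)$ for $0<a<1$. To cover very small $\nu$, we also use the trivial bound

$$\bar R_T(u)\le2MT\le GD\,\nu T, \tag{6}$$

which holds because $2r\le D$.

(a) By Lemma 3.2, $v_t=\nu k\sqrt t$. Hence $v_{\rm tot}\le\nu kT^{3/2}$ and $\epsilon_{\rm tot}\le\frac43T^{3/4}\sqrt{\nu k}$. Corollary 5.1(a) gives

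$$\bar R_T(u)\le GD\big[4\sqrt{d_{\rm tot}}+6T^{3/4}\sqrt{\nu k}+3\sqrt T\big].$$

By (6), we may replace $3\sqrt T$ with $\min\{3\sqrt T,\nu T\}\le\sqrt{3\nu}\,T^{3/4}$. This proves (a).

(b) Here $v_t/t=\epsilon_t$ and $\epsilon_{\rm tot}\le\frac32(\nu kT)^{2/3}$. Corollary 5.1(b) gives

$$\bar R_T(u)\le\frac{G^2}\lambda\big[4\Delta+14(\nu kT)^{2/3}+3\ln(eT)\big],$$

which is the final claim of the theorem. By (6) and $D\le2G/\lambda$, we may replace $3\ln(eT)$ with

$$\min\{3\ln(eT),2\nu T\}\le3(\nu T)^{2/3}(\ln(eT))^{1/3}.$$

This proves (b). ∎

## B Two-Point Delayed Feedback

In this model, the player chooses two points per round, pays their average loss, and receives both values after the delay. With $\epsilon_t=1/t$ and $\xi_t$ uniform on the sphere, use

$$x_t^\pm=(1-\epsilon_t)y_t\pm\epsilon_tr\xi_t,\qquad\hat g_t=\frac k{2\epsilon_tr}\big(f_t(x_t^+)-f_t(x_t^-)\big)\xi_t.$$

By symmetry, this estimate has the same mean as (3). The proof of Lemma 3.2 gives (2) for each of the two points, and hence for their average loss.

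Shamir (2017) showed that there is a numerical constant $\kappa$ such that, for every $G$-Lipschitz function $f$ on a ball $x+\delta\mathbb B$ and $\xi$ uniform on the unit sphere,

$$\mathbb E\Big\|\frac k{2\delta}\big(f(x+\delta\xi)-f(x-\delta\xi)\big)\xi\Big\|^2\le\kappa kG^2.$$

Corollary 5.1 therefore applies with $v_t=\kappa k$ and $\epsilon_{\rm tot}\le\ln(eT)$. The expected regret is $O\big(GD[\sqrt{d_{\rm tot}}+\sqrt{kT}]\big)$ for convex losses and $O\big(\frac{G^2}\lambda[\Delta+k\ln(eT)]\big)$ for strongly convex losses.

## C The Blackbox Reduction

For completeness, we derive the reduction of Ryabchenko et al. (2026a, Theorems 5.2 and 5.6). The argument is theirs, shortened by Lemma 3.2.

Let $\mathcal B$ be any online algorithm with outputs in $\mathcal K$. It receives the estimates in order of arrival, with ties broken in a fixed way, along with any information determined by the delays and this order. Let the center $y_t$ be its output at the start of round $t$. Let $z_t$ be its output just before it receives $\hat g_t$.

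**Theorem C.1.** *For any estimator with parameters $(v_t,\epsilon_t)$,*

$$\bar R_T(u)\le\mathbb E\sum_{t=1}^T\Big[\langle\hat g_t,z_t-u\rangle-\frac\lambda2\|z_t-u\|^2+(G+\lambda D)\|y_t-z_t\|\Big]+(2G+\lambda D)D\epsilon_{\rm tot}.$$

*Proof.* In (2), use $\ell(g_t,y_t)\le\ell(g_t,z_t)+(G+\lambda D)\|y_t-z_t\|$. The pair $(y_t,z_t)$ depends only on the internal randomness of $\mathcal B$ and on the seeds of estimates received before $\hat g_t$. It is thus independent of $\xi_t$, so $\mathbb E\,\ell(g_t,z_t)=\mathbb E\,\ell(\hat g_t,z_t)$. Sum over $t$. ∎

The drift weight is $G$ for convex losses and at most $3G$ for strongly convex losses. If $\mathcal K\subseteq R\mathbb B$, we may take $D\le2R$. With smoothing radii $\delta_t=r\epsilon_t$, the last term is then at most $4GR\delta_{\rm tot}/r$ and $8GR\delta_{\rm tot}/r$, respectively. Under first-order feedback, this term vanishes and the inequality holds without expectations.
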